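\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\crect}{\text{c-}\mathtt{Rectify}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Law}{Law}

\title[Convergence of the \textit{c}-Rectified Flow]{A Short Proof of the Convergence of the \textit{c}-Rectified Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 49Q22; Secondary 68T07}

\begin{document}

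\begin{abstract}
Rectified flow straightens a coupling of two distributions by repeated regression, and its cost-aware variant, the \textit{c}-rectified flow, restricts the regression to gradient fields. Wang, Xu, Liu and Zhou showed that, under regularity and uniform-integrability assumptions, the iterates of this variant converge to the optimal transport coupling. Their argument rests on Liu's characterization of zero-loss couplings, which uses a Hamilton--Jacobi equation and full support at all intermediate times. We give a short proof that needs neither this characterization nor Brenier's theorem. Its main step minimizes one function over a large ball and reads the Lagrange multiplier as a time. The gradient fields need only be locally bounded and equicontinuous, and the uniform-integrability assumption can be dropped for the quadratic cost. We also treat general strictly convex costs, and we shorten the proof of the one-step cost decrease, for which we obtain the sharp constant.
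\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL23} turns a coupling of two distributions $P$ and $Q$ into a new one. It joins paired points by segments, fits a velocity field to these segments by least squares, and follows the resulting ODE. The step preserves both marginals and does not increase the transport cost, but its iteration can stop at a coupling that is not optimal. Liu \cite{Liu22} therefore proposed the \textit{c}-rectified flow, which for the quadratic cost fits only gradient fields $\nabla f_t$, and asked whether the optimality gap of its iterates tends to zero.

The answer is negative in general \cite{HCD25}. The main convergence theorem of Wang, Xu, Liu and Zhou \cite[Theorem~2.1]{WXLZ26} gives a positive answer when the marginals have full support and the fitted potentials satisfy uniform regularity and integrability bounds. The purpose of this paper is to prove that theorem in a simpler way.

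The idea is as follows. Any limit of the iteration is induced by a map $T=\id+\nabla f_0$, where the limiting field is constant along its own lines:
\begin{equation}\label{eq:straight}
\nabla f_t\bigl(x+t\nabla f_0(x)\bigr)=\nabla f_0(x)
\qquad\text{for all }x\in\R^d,\ t\in[0,1].
\end{equation}
The map $T$ is optimal if, for each $y$, its preimage minimizes $F(x)=f_0(x)+\frac12|y-x|^2$. The critical points of $F$ are exactly the preimages of $y$, and there is at most one by \eqref{eq:straight}. So the only issue is whether $F$ attains its infimum, since nothing is known about $f_0$ at infinity. We minimize $F$ over a ball centered at $y$. A minimizer $x$ with Lagrange multiplier $\mu\ge0$ is a point whose line reaches $y$ at time $t=1/(1+\mu)$. By \eqref{eq:straight}, $|x-y|\le\max_t|\nabla f_t(y)|$, so the constraint is inactive once the ball is large.

\subsection{Our Contributions}

\begin{itemize}
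\item \textbf{An elementary proof of convergence.}
Theorem~\ref{thm:main} contains \cite[Theorem~2.1]{WXLZ26}. From the original proof we keep Liu's descent inequality and the extraction of a convergent subsequence. A cutoff function replaces the use of the Skorokhod and Vitali theorems for the loss. The minimization above, followed by one expectation, replaces both the characterization of zero-loss couplings and Brenier's theorem. No second derivative or time derivative of a potential appears.

\item \textbf{Fewer hypotheses.}
Equicontinuity of the gradients suffices in place of $C^{2+\alpha,1+\alpha}$ bounds on the potentials. We need no integrable envelope for the gradients and no density for $P$. Theorem~\ref{thm:general} gives the corresponding version of the general-cost result \cite[Theorem~5.1]{WXLZ26}.

\item \textbf{A sharp one-step estimate.}
Independently of the above, we give a direct proof of the cost decrease \cite[Theorem~3.16]{WXLZ26} that underlies exponential convergence. For a $\Lambda$-Lipschitz map, the constant improves from $1/(8(\Lambda+1))$ to $1/\Lambda$.
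\end{itemize}

As in \cite{WXLZ26}, the regularity of the iterates is a hypothesis. We do not revisit the case studies or the statistical results of that paper.

\subsection{Related Works}

The \textit{c}-rectified flow and its descent inequality are due to Liu \cite{Liu22}. Theorem~5.6 of that paper deduces the optimality of a zero-loss coupling from the Hamilton--Jacobi equation for a $C^{2,1}$ potential. Hertrich, Chambolle and Delon \cite[Section~4.1]{HCD25} showed that a support condition is missing there, and restated the theorem for interpolations with full support at every time. The proof in \cite[Appendix~C]{WXLZ26} passes to the limit in the potentials, their derivatives and the loss, and applies the corrected theorem to the limiting coupling. The rectifiability and the intermediate supports of that coupling are not checked there. Our argument requires neither check.

Chambolle and Hertrich \cite{CH26} study a different iteration, which alternates rectification with minibatch optimal transport. Their Theorem~16 allows rough velocity fields. It assumes that the coupling is $N$-cyclically monotone, a property supplied by the minibatch step, and that some intermediate density has a locally integrable reciprocal. Neither property is given in our setting.

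Our tools have classical origins. The link between injectivity of a gradient and convexity is studied in \cite{Bal80,GJK91}, and it is used to pass from noncrossing potential motion to optimal transport in \cite{FMMS02}. Excluding a boundary minimizer by an a priori bound is the variational form of the Leray--Schauder method of Schaefer \cite{Sch55}; see Schechter \cite{Sch99} and Precup \cite{Pre13}. Our observation is that \eqref{eq:straight} supplies exactly this bound. The truncation that handles non-integrable potentials is also known \cite{Sim77,ST09}, and for general costs we use a local form of the Hopf--Lax formula \cite[Section~3.3]{Eva10}.

\subsection{Organization}

Section~\ref{sec:background} defines the iteration and states the convergence theorem with its key lemma. Section~\ref{sec:contraction} concerns the one-step estimate, and Section~\ref{sec:general} concerns general costs. Proofs are in the appendices. Appendix~\ref{app:descent} reproves Liu's inequality for completeness, and Appendix~\ref{app:main} proves the main theorem. That proof does not use Appendices~\ref{app:contraction} and~\ref{app:general}.

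\subsection{Notations}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\nabla$ for the gradient in space, and $DT=(\partial_jT_i)_{ij}$ for the Jacobian matrix. The set $\mathcal P_2(\R^d)$ consists of the probability measures with finite second moment. The image of $P$ under $T$ is $T_\#P$, the norm of $L^2(P;\R^d)$ is $\|\cdot\|_P$, and $\xrightarrow{w}$ is weak convergence. A \emph{potential} is a function $(x,t)\mapsto f_t(x)$ on $\R^d\times[0,1]$ whose spatial gradient exists and is jointly continuous.

\section{Background}\label{sec:background}

\subsection{Optimal Transport}

Let $\Pi(P,Q)$ be the set of couplings of $P$ and $Q$. It is weakly compact by Prokhorov's theorem. A coupling is \emph{optimal} if it minimizes
\[
\mathcal C(\pi)=\int c(y-x)\diff\pi(x,y)
\]
over $\Pi(P,Q)$. As in \cite{Liu22,WXLZ26}, the cost $c$ is strictly convex, and both $c$ and its convex conjugate $c^*$ belong to $C^1(\R^d)$. Then $c$ is superlinear and $\nabla c^*=(\nabla c)^{-1}$. After adding a constant we may assume $c\ge0$. The Fenchel gap
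\[
m_c(w,p)=c(w)+c^*(p)-\langle w,p\rangle
\]
is nonnegative and vanishes exactly when $p=\nabla c(w)$. For the \emph{quadratic cost} $c(w)=\frac12|w|^2$ we have $\nabla c^*=\id$, $m_c(w,p)=\frac12|w-p|^2$, and $\min\mathcal C=\frac12W_2^2(P,Q)$.

\subsection{\textit{c}-Rectified Flow}

Let $(X_0,X_1)\sim\pi\in\Pi(P,Q)$ and $X_t=(1-t)X_0+tX_1$. The loss of a potential $f$ is
\[
L_\pi(f)=\int_0^1\E\,m_c\bigl(X_1-X_0,\nabla f_t(X_t)\bigr)\diff t,
\]
and its \emph{velocity} is $v_t=\nabla c^*\circ\nabla f_t$. The coupling $\pi$ is \emph{\textit{c}-rectifiable} if $L_\pi$ has a minimizer $f$ and the ODE
\[
\dot Z_t=v_t(Z_t),\qquad Z_0=X_0,
\]
almost surely has a unique solution on $[0,1]$. We then set $\crect(\pi)=\Law(Z_0,Z_1)$. We only compare $f$ with its multiples and its smooth compactly supported perturbations, so the exact space over which $L_\pi$ is minimized does not matter.

\begin{lemma}[Descent inequality; Liu \cite{Liu22}]\label{lem:descent}
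Let $\pi\in\Pi(P,Q)$ be \textit{c}-rectifiable with minimizer $f$, and let $\mathcal C(\pi)<\infty$. Then $\pi'=\crect(\pi)$ belongs to $\Pi(P,Q)$, and
\[
\mathcal C(\pi')\le\mathcal C(\pi)-L_\pi(f).
\]
\end{lemma}

See Appendix~\ref{app:descent} for a proof. A \emph{\textit{c}-rectified sequence} is a sequence $(\pi_k)_{k\ge1}$ of \textit{c}-rectifiable couplings of $P$ and $Q$ with $\pi_{k+1}=\crect(\pi_k)$. We write $f^k$ for the minimizer used at step $k$, and $(Z_0^{(k)},Z_1^{(k)})$ for a pair with law $\pi_k$.

\subsection{Convergence of \textit{c}-Rectified Flow}\label{sec:main}

We make one assumption on the iterates.

\begin{assumption}[Local equicontinuity]\label{ass:equi}
The fields $(x,t)\mapsto\nabla f^k_t(x)$, $k\ge1$, are uniformly bounded and equicontinuous on each compact subset of $\R^d\times[0,1]$.
\end{assumption}

\begin{theorem}[Convergence for the quadratic cost]\label{thm:main}
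Let $c$ be quadratic, let $P,Q\in\mathcal P_2(\R^d)$ with $\supp P=\R^d$, and let $(\pi_k)$ be a \textit{c}-rectified sequence satisfying Assumption~\ref{ass:equi}. Then $P$ and $Q$ have a unique optimal coupling $\pi^*$, and
\[
\pi_k\xrightarrow{w}\pi^*,
\qquad
\E\bigl|Z_1^{(k)}-Z_0^{(k)}\bigr|^2\longrightarrow W_2^2(P,Q).
\]
\end{theorem}

The theorem rests on the following deterministic fact.

\begin{lemma}[Straight gradient flows minimize]\label{lem:ball}
Let $f$ be a potential satisfying \eqref{eq:straight}. For every $y\in\R^d$, the function $x\mapsto f_0(x)+\frac12|y-x|^2$ has the unique global minimizer $y-\nabla f_1(y)$.
\end{lemma}

Appendix~\ref{app:main} proves the lemma and then the theorem.

\begin{remark}[The original statement]\label{rmk:original}
Theorem~2.1 of \cite{WXLZ26} has the same conclusion. It assumes that $P,Q\in\mathcal P_2(\R^d)$ have full support, that $P$ has a density, that the gradients have an envelope satisfying a uniform-integrability condition, and that
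\begin{equation}\label{eq:holder}
\sup_k\|f^k\|_{C^{2+\alpha,1+\alpha}(\overline{B(0,R)}\times[0,1])}<\infty
\qquad\text{for every }R>0.
\end{equation}
This bounds $\nabla f^k$, $\nabla^2f^k$ and $\partial_tf^k$ on compact sets. Comparing the gradient with difference quotients of step $r=|t-s|^{1/2}$ gives, locally, $|\nabla f_t^k-\nabla f_s^k|\le C(r+|t-s|/r)=2C|t-s|^{1/2}$. Thus \eqref{eq:holder} implies Assumption~\ref{ass:equi}, and Theorem~\ref{thm:main} contains the original theorem.
\end{remark}

\begin{remark}[The remaining hypotheses]
Support and continuity both matter. Non-optimal zero-loss couplings exist when $\supp P$ is disconnected, and also when $P$ is Gaussian and the initial velocity has a jump \cite[Section~4.1]{HCD25}. Full support of $Q$, on the other hand, is a consequence of our hypotheses: the limiting map in the proof is continuous, and Lemma~\ref{lem:ball} shows that it is onto.
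\end{remark}

\section{Computational Guarantee of \textit{c}-Rectified Flow}\label{sec:contraction}

We next bound the progress made in one step. In this section $c$ is quadratic and $P\in\mathcal P_2(\R^d)$ has a density. Let $\mathcal S_0$ be the orthogonal complement of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(P;\R^d)$, and let $\mathcal E(\pi)=2\mathcal C(\pi)-W_2^2(P,Q)$ be the excess cost.

\begin{theorem}[One-step decrease]\label{thm:onestep}
Let $T\in C^1(\R^d;\R^d)$ be $\Lambda$-Lipschitz, with $\Lambda>0$ and $T_\#P=Q$. Suppose that $\pi=(\id,T)_\#P$ is \textit{c}-rectifiable, and let $\pi'=\crect(\pi)$. Then
\[
\mathcal E(\pi)-\mathcal E(\pi')\ge\frac1\Lambda\|\proj_{\mathcal S_0}T\|_P^2.
\]
\end{theorem}

\begin{corollary}[Contraction]\label{cor:contraction}
Suppose also that the optimal map is $T^*=\nabla\varphi_0$, where $\varphi_0:\R^d\to\R$ is $\lambda$-strongly convex, and that $\|\proj_{\mathcal S_0}(T-T^*)\|_P^2\ge h\|T-T^*\|_P^2$, with $\lambda,h>0$. Then
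\[
\mathcal E(\pi)-\mathcal E(\pi')\ge\frac h\Lambda\|T-T^*\|_P^2\ge\frac{\lambda h}{\Lambda}\,\mathcal E(\pi).
\]
If these hypotheses hold with the same constants along a \textit{c}-rectified sequence, then $\mathcal E(\pi_k)\le e^{-\lambda h(k-1)/\Lambda}\mathcal E(\pi_1)$.
\end{corollary}

These results, proved in Appendix~\ref{app:contraction}, sharpen Theorems~3.16 and~3.18 and Corollary~3.17 of \cite{WXLZ26}. We use a chain-rule identity from that paper, but apply it directly to the regression residual. There is then no need to invert the interpolation or to transport test fields, and the whole time interval contributes.

\begin{remark}[Sharpness]
Let $P=\mathcal N(0,I_2)$, and let $T$ be $\Lambda$ times the rotation by $\theta\in(0,\pi/2)$. Each $X_t$ is a nondegenerate isotropic Gaussian, and the fitted field is a smooth time-dependent multiple of $\id$, so $\pi$ is \textit{c}-rectifiable. The decrease is at most $\mathcal E(\pi)=4\Lambda(1-\cos\theta)$, while the lower bound in Theorem~\ref{thm:onestep} is $2\Lambda\sin^2\theta$. Their ratio tends to $1$ as $\theta\to0$, so the constant $1/\Lambda$ cannot be increased.
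\end{remark}

\section{General Cost}\label{sec:general}

Now let $c$ be any cost as in Section~\ref{sec:background}. With $v_t=\nabla c^*\circ\nabla f_t$, the identity \eqref{eq:straight} becomes
\begin{equation}\label{eq:straight-c}
\nabla f_t\bigl(x+tv_0(x)\bigr)=\nabla f_0(x)
\qquad\text{for all }x\in\R^d,\ t\in[0,1].
\end{equation}

\begin{theorem}[Convergence for a general cost]\label{thm:general}
Let $\supp P=\R^d$, and let $(\pi_k)$ be a \textit{c}-rectified sequence satisfying Assumption~\ref{ass:equi} and $\mathcal C(\pi_1)<\infty$. Then $P$ and $Q$ have a unique optimal coupling $\pi^*$, and $\pi_k\xrightarrow{w}\pi^*$. If the variables $c(Z_1^{(k)}-Z_0^{(k)})$ are uniformly integrable, then also $\mathcal C(\pi_k)\to\mathcal C(\pi^*)$.
\end{theorem}

This contains \cite[Theorem~5.1]{WXLZ26}, read with the standing full-support assumption of that paper. Indeed, that theorem assumes \eqref{eq:holder} and the uniform integrability above, which gives $\mathcal C(\pi_1)<\infty$. Its growth bound on the Bregman divergence and its two other uniform-integrability conditions are not needed. The only new ingredient is a replacement for Lemma~\ref{lem:ball}.

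\begin{lemma}\label{lem:general}
Let $f$ be a potential satisfying \eqref{eq:straight-c}. For every $y\in\R^d$, the function $x\mapsto f_0(x)+c(y-x)$ has the unique global minimizer $y-v_1(y)$.
\end{lemma}

Appendix~\ref{app:general} proves both statements.

\subsection*{Statement on AI use}
The arguments and the text of this paper were produced by an AI system.

\appendix

\section{Additional Details for Section~\ref{sec:background}}\label{app:descent}

We use the superposition principle \cite[Theorem~3.4]{AC14} in the following form. Let $(\rho_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures on $\R^d$, and let $v$ be a Borel field with $\int_0^1\!\int|v_t|\diff\rho_t\diff t<\infty$. If $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$ in distributions, then there is a random integral curve of $v$ whose law at each time $t$ is $\rho_t$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
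Let $\tau$ be uniform on $[0,1]$ and independent of $(X_0,X_1)$. Put
\[
W=X_1-X_0,\qquad p=\nabla f_\tau(X_\tau),\qquad V=\nabla c^*(p),\qquad g(a)=m_c(W,ap).
\]
The function $g$ is convex and nonnegative, $\E g(0)<\infty$, and $\E g(a)=L_\pi(af)\ge\E g(1)$. As $a$ increases from $0$ to $1$, the quotients $(g(1)-g(a))/(1-a)$ are integrable, have nonpositive mean, and increase to
\[
g'(1)=\langle V-W,p\rangle=c(V)-c(W)+g(1).
\]
By monotone convergence,
\begin{equation}\label{eq:energy}
\E\,c(V)\le\mathcal C(\pi)-L_\pi(f).
\end{equation}
Since $c$ is superlinear, $V$ and $W$ are integrable.

Let $\varphi\in C_c^\infty(\R^d\times(0,1))$. Since $\nabla f$ is bounded on $\supp\varphi$, we may differentiate $L_\pi(f+\varepsilon\varphi)$ at $\varepsilon=0$, obtaining $\E\langle V-W,\nabla\varphi_\tau(X_\tau)\rangle=0$. Hence
\[
\E\bigl[\partial_t\varphi_\tau(X_\tau)+\langle V,\nabla\varphi_\tau(X_\tau)\rangle\bigr]
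=\E\int_0^1\frac{\mathrm d}{\mathrm dt}\varphi_t(X_t)\diff t=0.
\]
This is the continuity equation for $\Law(X_t)$ with velocity $v$. The superposition principle and uniqueness for the ODE give $\Law(Z_t)=\Law(X_t)$ for all $t$. So $\pi'\in\Pi(P,Q)$, and by Jensen's inequality
\[
\mathcal C(\pi')\le\int_0^1\E\,c\bigl(v_t(Z_t)\bigr)\diff t=\E\,c(V).
\]
Now apply \eqref{eq:energy}.
\end{proof}

\section{Proof of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Take any $R>\max_{t\in[0,1]}|\nabla f_t(y)|$, and let $x$ minimize the function over the closed ball of radius $R$ about $y$. The first-order condition is
\[
\nabla f_0(x)+(1+\mu)(x-y)=0
\]
for some $\mu\ge0$, with $\mu=0$ if $|x-y|<R$. Thus $y=x+t\nabla f_0(x)$ for $t=1/(1+\mu)\in(0,1]$, and \eqref{eq:straight} gives $x=y-t\nabla f_t(y)$. In particular $|x-y|<R$. Hence $\mu=0$, $t=1$, and $x=y-\nabla f_1(y)$. This point is therefore the only minimizer on every sufficiently large ball about $y$, and so on $\R^d$.
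\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We keep the symbols $c$ and $v$ so that the argument can be reused for general costs. Here $\nabla c=\id$ and $v=\nabla f$.

\medskip\noindent
\textbf{Step 1: Limits are straight.}
By Lemma~\ref{lem:descent}, $\sum_kL_{\pi_k}(f^k)\le\mathcal C(\pi_1)<\infty$, so $L_{\pi_k}(f^k)\to0$. Normalize $f_t^k(0)=0$. By the theorems of Prokhorov and Arzel\`a--Ascoli, every subsequence has a further subsequence along which $\pi_k\xrightarrow{w}\pi\in\Pi(P,Q)$ and $\nabla f^k$ converges locally uniformly. Along it, $f^k$ converges to a potential $f$ and $\nabla f^k\to\nabla f$. Define
\[
\ell(x,y)=\int_0^1m_c\bigl(y-x,\nabla f_t(x+t(y-x))\bigr)\diff t,
\]
and define $\ell_k$ in the same way from $f^k$. These functions are continuous and nonnegative, and $\ell_k\to\ell$ locally uniformly. For every continuous compactly supported $\chi:\R^{2d}\to[0,1]$,
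\[
\int\chi\ell\diff\pi=\lim_k\int\chi\ell_k\diff\pi_k\le\lim_kL_{\pi_k}(f^k)=0.
\]
So $\ell=0$ $\pi$-almost everywhere. By continuity in $t$, for $\pi$-almost every $(x,y)$,
\[
\nabla f_t\bigl(x+t(y-x)\bigr)=\nabla c(y-x)\qquad\text{for all }t\in[0,1].
\]
At $t=0$ this says $y=x+v_0(x)$. Hence the closed set of points $x$ at which \eqref{eq:straight-c} holds for all $t$ has full $P$-measure, and it equals $\R^d$ because $\supp P=\R^d$. At $t=1$ it says $x=S(y)$, where $S(y):=y-v_1(y)$. Thus $\pi=(S,\id)_\#Q$, and in particular $S_\#Q=P$.

\medskip\noindent
\textbf{Step 2: The limit is the unique optimal coupling.}
Let $(X,Y)$ be any coupling of $P$ and $Q$ with finite cost, and put $\Delta=f_0(S(Y))-f_0(X)$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:certificate}
c\bigl(Y-S(Y)\bigr)+\Delta\le c(Y-X),\qquad\text{with equality only if }X=S(Y).
\end{equation}
We claim that $\E\Delta=0$. Let $\Delta_M$ be the same difference with $f_0$ clipped to $[-M,M]$. Then $\E\Delta_M=0$, since $S(Y)$ and $X$ both have law $P$. Also $\Delta_M^\pm\uparrow\Delta^\pm$ as $M\to\infty$. Hence $\E\Delta^-=\E\Delta^+\le\E\,c(Y-X)<\infty$, proving the claim. Taking expectations in \eqref{eq:certificate} gives $\mathcal C(\pi)\le\E\,c(Y-X)$, with equality only if $(X,Y)\sim\pi$. So $\pi$ is the unique optimal coupling $\pi^*$. As the initial subsequence was arbitrary, $\pi_k\xrightarrow{w}\pi^*$.

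\medskip\noindent
\textbf{Step 3: The costs converge.}
We have $|Z_1^{(k)}-Z_0^{(k)}|^2\le2|Z_0^{(k)}|^2+2|Z_1^{(k)}|^2$. Each term on the right is integrable and has a law independent of $k$. The left side is therefore uniformly integrable, and weak convergence implies convergence of its mean.
\end{proof}

\section{Proof of Section~\ref{sec:contraction}}\label{app:contraction}

If $g$ is locally Lipschitz and $\nabla g\in L^2(P;\R^d)$, then $\nabla g\perp\mathcal S_0$. To see this, clip $g$ to $[-M,M]$, multiply by a smooth cutoff $\chi(x/R)$, and mollify. By dominated convergence, and since $P$ has a density, each operation in turn can be made to change the gradient arbitrarily little in $L^2(P;\R^d)$.

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
Let $f$ minimize $L_\pi$. Put $w=T-\id$, $T_t=\id+tw$ and $r_t=w-(\nabla f_t)\circ T_t$. By Lemma~\ref{lem:descent},
\[
\int_0^1\|r_t\|_P^2\diff t=2L_\pi(f)\le\mathcal E(\pi)-\mathcal E(\pi')<\infty.
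\]
The chain rule gives
\[
(DT_t)^\top r_t=T+\nabla\Bigl(\frac t2|w|^2-\frac12|x|^2-f_t\circ T_t\Bigr).
\]
The operator norm of $DT_t$ is at most $1-t+t\Lambda$. So for almost every $t$ the gradient on the right lies in $L^2(P;\R^d)$, and projecting onto $\mathcal S_0$ yields $\|\proj_{\mathcal S_0}T\|_P\le(1-t+t\Lambda)\|r_t\|_P$. The theorem follows from $\int_0^1(1-t+t\Lambda)^{-2}\diff t=1/\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:contraction}]
Since $T^*=\nabla\varphi_0\perp\mathcal S_0$, Theorem~\ref{thm:onestep} gives the first inequality. For the second we argue as in \cite{WXLZ26}. The gradient of $\varphi_0^*$ is $\lambda^{-1}$-Lipschitz and maps $T^*(x)$ to $x$, so for $P$-almost every $x$,
\[
\varphi_0^*(T(x))\le\varphi_0^*(T^*(x))+\langle x,T(x)-T^*(x)\rangle+\frac1{2\lambda}|T(x)-T^*(x)|^2.
\]
Both maps send $P$ to $Q\in\mathcal P_2(\R^d)$, and $\varphi_0^*$ grows at most quadratically. Integrating gives
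\[
\mathcal E(\pi)=2\int\langle x,T^*(x)-T(x)\rangle\diff P(x)\le\frac1\lambda\|T-T^*\|_P^2.
\]
The last assertion follows by iteration, using $1-a\le e^{-a}$.
\end{proof}

\section{Proof of Section~\ref{sec:general}}\label{app:general}

We use Brouwer's fixed point theorem and the envelope theorem \cite{Dan66}. The latter states that if $G$ and $\nabla_zG$ are continuous on $K\times U$, with $K$ compact and $U$ open, and each $G(\cdot,z)$ has a unique minimizer $x(z)$, then $z\mapsto\min_KG(\cdot,z)$ is differentiable with gradient $\nabla_zG(x(z),z)$.

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Normalize $f_t(0)=0$, so that $f$ is jointly continuous.

\medskip\noindent
\textbf{Step 1: The lines fill space at every time.}
Fix $z$ and $t$, and take $R>\max_s|v_s(z)|$. Compose $x\mapsto z-tv_0(x)$ with the projection onto the closed ball of radius $R$ about $z$. By Brouwer's theorem this map has a fixed point $x$. It satisfies $x=z-sv_0(x)$ for some $s\in[0,t]$, with $s=t$ if $|x-z|<R$. By \eqref{eq:straight-c}, $|x-z|=s|v_s(z)|<R$. Hence $z=x+tv_0(x)$. Every point thus lies on one of the lines at time $t$, and \eqref{eq:straight-c} extends to
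\begin{equation}\label{eq:restart}
\nabla f_{t+\delta}\bigl(x+\delta v_t(x)\bigr)=\nabla f_t(x)
\qquad\text{for all }x\in\R^d,\ 0\le t\le t+\delta\le1.
\end{equation}

\medskip\noindent
\textbf{Step 2: Short pieces of lines minimize.}
Let $U$ be an open ball, let $K$ be the concentric closed ball whose radius is larger by $1$, and let $M=\max_{K\times[0,1]}|f|$. By superlinearity, choose $\delta=1/N$, with $N$ an integer, so that $\delta c(w/\delta)>2M+c(0)$ whenever $|w|\ge1$. For $t\in\{0,\delta,\dots,1-\delta\}$ and $z\in U$, consider
\[
u_t(z)=\min_{x\in K}\Bigl\{f_t(x)+\delta c\Bigl(\frac{z-x}{\delta}\Bigr)\Bigr\}.
\]
Comparison with $x=z$ shows that any minimizer has $|x-z|<1$, so it is interior to $K$. It therefore satisfies $\nabla f_t(x)=\nabla c((z-x)/\delta)$, that is, $z=x+\delta v_t(x)$. By \eqref{eq:restart}, $x=z-\delta v_{t+\delta}(z)$. The minimizer is thus unique, and the envelope theorem gives $\nabla u_t=\nabla f_{t+\delta}$ on $U$. Hence there is a constant $\kappa_t$ such that, for $x,z\in U$,
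\begin{equation}\label{eq:short}
f_{t+\delta}(z)+\kappa_t\le f_t(x)+\delta c\Bigl(\frac{z-x}{\delta}\Bigr),
\qquad\text{with equality iff }z-x=\delta v_{t+\delta}(z).
\end{equation}

\medskip\noindent
\textbf{Step 3: Summation.}
Given $x$ and $y$, choose $U$ containing $x$, $y$ and $x^*=y-v_1(y)$. Sum \eqref{eq:short} over the $N$ equal pieces of the segment from $x$ to $y$:
\[
f_1(y)+\sum_t\kappa_t\le f_0(x)+c(y-x).
\]
If $x\ne x^*$, the inequality for the last piece is strict. By Step~1 and \eqref{eq:straight-c}, $y=x^*+v_0(x^*)$ and $v_t(x^*+t(y-x^*))=y-x^*$ for all $t$. So every piece of the segment from $x^*$ to $y$ gives equality. Therefore $f_0(x^*)+c(y-x^*)<f_0(x)+c(y-x)$ for all $x\ne x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Steps~1 and~2 of the proof of Theorem~\ref{thm:main} apply as written, with Lemma~\ref{lem:general} in place of Lemma~\ref{lem:ball}. They give uniqueness and weak convergence. Since $c$ is continuous, uniform integrability then gives convergence of the costs.
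\end{proof}

\begin{thebibliography}{WXLZ26}

\bibitem[AC14]{AC14}
L.~Ambrosio and G.~Crippa.
Continuity equations and ODE flows with non-smooth velocity.
\emph{Proc. Roy. Soc. Edinburgh Sect. A}, 144:1191--1244, 2014.

\bibitem[Bal80]{Bal80}
J.~M. Ball.
Strict convexity, strong ellipticity, and regularity in the calculus of variations.
\emph{Math. Proc. Cambridge Philos. Soc.}, 87:501--513, 1980.

\bibitem[CH26]{CH26}
A.~Chambolle and J.~Hertrich.
Limit points of reflow with minibatch optimal transport.
arXiv:2608.07042, 2026.

\bibitem[Dan66]{Dan66}
J.~M. Danskin.
The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.}, 14:641--664, 1966.

\bibitem[Eva10]{Eva10}
L.~C. Evans.
\emph{Partial Differential Equations}.
American Mathematical Society, second edition, 2010.

\bibitem[FMMS02]{FMMS02}
U.~Frisch, S.~Matarrese, R.~Mohayaee, and A.~Sobolevski.
A reconstruction of the initial conditions of the Universe by optimal mass transportation.
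\emph{Nature}, 417:260--262, 2002.

\bibitem[GJK91]{GJK91}
A.~Griewank, H.~Th. Jongen, and M.~K. Kwong.
The equivalence of strict convexity and injectivity of the gradient in bounded level sets.
\emph{Math. Programming}, 51:273--278, 1991.

\bibitem[HCD25]{HCD25}
J.~Hertrich, A.~Chambolle, and J.~Delon.
On the relation between rectified flows and optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2505.19712.

\bibitem[LGL23]{LGL23}
X.~Liu, C.~Gong, and Q.~Liu.
Flow straight and fast: Learning to generate and transfer data with rectified flow.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Liu22]{Liu22}
Q.~Liu.
Rectified flow: A marginal preserving approach to optimal transport.
arXiv:2209.14577, 2022.

\bibitem[Pre13]{Pre13}
R.~Precup.
On a bounded critical point theorem of Schechter.
\emph{Stud. Univ. Babe\c{s}-Bolyai Math.}, 58(1):87--95, 2013.

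\bibitem[Sch55]{Sch55}
H.~Schaefer.
\"Uber die Methode der a priori-Schranken.
\emph{Math. Ann.}, 129:415--416, 1955.

\bibitem[Sch99]{Sch99}
M.~Schechter.
\emph{Linking Methods in Critical Point Theory}.
Birkh\"auser, 1999.

\bibitem[Sim77]{Sim77}
G.~Simons.
An unexpected expectation.
\emph{Ann. Probab.}, 5:157--158, 1977.

\bibitem[ST09]{ST09}
W.~Schachermayer and J.~Teichmann.
Characterization of optimal transport plans for the Monge--Kantorovich problem.
\emph{Proc. Amer. Math. Soc.}, 137:519--529, 2009.

\bibitem[WXLZ26]{WXLZ26}
L.~Wang, Z.~Xu, Q.~Liu, and H.~H. Zhou.
Computational and statistical guarantees of the \textit{c}-rectified flow.
arXiv preprint, August 2026.

\end{thebibliography}

\end{document}
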